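\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\def\WW{\mathcal{W}}
\def\ZZ{\mathcal{Z}}
\def\XX{\mathcal{X}}
\def\UU{\mathcal{U}}
\def\SSS{\mathcal{S}}
\def\RR{\mathcal{R}}
\def\BB{\mathbb{B}}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{assum}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{Robust Variable-Horizon MPC\\ with a Terminal Feedback Phase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper addresses finite-time interception of a known target trajectory by a constrained linear system with bounded disturbances. The variable-horizon model predictive controller of Quartullo, Bianchini, Garulli and Giannitrapani is modified by optimizing the feedback in the last $M$ predicted steps and by charging the cost for future disturbances. Under their initial feasibility assumption, but without their restriction on the cost weights, the scheme is recursively feasible, reduces its cost by at least one per step, and can be made to finish within the initial horizon. Suppose in addition that a nominal trajectory has a constraint margin in the last $M$ steps, and that in those steps the state constraints are bounded or the data are symmetric. Then the guaranteed terminal error exceeds the minimax error over all causal controllers with the same final time by an amount exponentially small in $M$, uniformly in the maneuver length. For reachable systems with polytopic disturbances and a large enough margin, the minimax error is attained exactly when $M$ is the reachability index $\nu$. If the disturbance set is also symmetric, choosing the final time online, from time $\nu$ on, gains at most a factor $O(\nu^2)$. Examples show that the exponential rate is of optimal order and that the bounds for the original scheme are essentially tight.
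\end{abstract}

\section{Introduction}
Model Predictive Control (MPC) is most often formulated with a horizon of constant length. Rendezvous, landing and interception tasks call for a different formulation, because the maneuver has an end. What matters in these tasks is when the end comes and how far from the target the system then is.

One option is \emph{shrinking-horizon MPC}, in which the final time is fixed beforehand. Together with a tube, it guarantees arrival at that time in a terminal set large enough to contain the tube section \cite{schitz}.

In \emph{Variable-Horizon MPC (VH-MPC)} the final time is optimized online. Richards and How \cite{richards} proved robust finite-time arrival in a prescribed set, and Shekhar \cite{shekhar} studied the optimization of the constraint tightening. Quartullo, Bianchini, Garulli and Giannitrapani \cite{atcs} introduced an adaptive terminal constraint sequence (ATCS), later extended to output feedback \cite{lcss} and applied to spacecraft docking \cite{jgcd}. Their main theorem gives recursive feasibility and a cost decrease of $\bar\lambda\le1$ per step, provided that the cost weights are small enough to make $\bar\lambda$ positive. The maneuver then lasts at most $J_0^*/\bar\lambda$ steps, where $J_0^*$ is the initial cost. A better bound is listed in \cite{atcs} as an open issue. The final error lies in a tube section whose index is known only at the end of the maneuver.

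The smallest error that can be guaranteed at a given time is the value of a minimax reachability problem \cite{bertsekas}. \emph{Feedback min-max MPC} \cite{scokaert} can compute it with a scenario tree of size exponential in the horizon. Cheaper parametrizations include affine disturbance feedback \cite{goulart}, deadbeat policies \cite{schildbach}, and a short initial tree followed by tubes \cite{subramanian}.

In this paper, the tube comes first, and general feedback is used only in the last $M$ predicted steps. The results are the following.
\begin{itemize}
\item Under the initial feasibility assumption of \cite{atcs}, the restriction on the weights is removed, the cost decrease becomes $1$, and the completion time can be limited to the initial horizon $N_0^*\le J_0^*$ (Theorem~\ref{thm:feas}).
\item With any positive constraint margin in the last $M$ steps, and with bounded state constraints or symmetric data, $M=O(\log(1/\varepsilon))$ suffices to guarantee \emph{a priori} an error within $\varepsilon$ of the best causal controller with the same final time. The constants do not depend on the horizon (Theorem~\ref{thm:main}). This is the main result.
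\item For a reachable system with polytopic disturbances and a large enough margin, that optimum is attained with $M$ equal to the reachability index $\nu$. For symmetric disturbance sets, a controller that stops whenever it likes, from time $\nu$ on, improves on it by a factor of at most $\min\{2^\nu-1,\frac32\nu(\nu+1)\}$ (Theorem~\ref{thm:exact}).
\item For ATCS itself, the bound $J_0^*/\bar\lambda$ is asymptotically tight, and the error can be an arbitrarily large multiple of the optimum (Proposition~\ref{prop:atcs}). Hence the improvements require a change of controller.
\end{itemize}
Theorem~\ref{thm:feas} uses the usual shifting argument for worst-case costs \cite{scokaert}. The proof of Theorem~\ref{thm:main} gradually moves weight between policies, in the spirit of Doeblin's argument for Markov chains. The closest result known to the author is that of Liu and Ozay \cite{liu}, who use convex combinations to prove exponential convergence of backward reachable sets to the maximal robust controlled invariant set. Here the target set need not be invariant and the data may vary with time. The lower bound in Theorem~\ref{thm:exact} uses a discounted form of the potential method of Erd\H{o}s and Selfridge \cite{erdos}.

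Section~\ref{sec:PF} states the problem and recalls ATCS. Section~\ref{sec:algo} contains the new scheme and its analysis. Examples are worked out in Section~\ref{sec:ex}, and Section~\ref{sec:concl} concludes.

\subsection*{Notation}
Minkowski sum and Pontryagin difference are written $\oplus$ and $\ominus$. The terminal error is measured in an arbitrary norm $\|\cdot\|$, with unit ball $\BB$, and matrices carry the induced norm. For a set $\mathcal A$, $\rad\mathcal A=\sup_{a\in\mathcal A}\|a\|$. Empty sums are zero and $\sgn0=1$.

\section{Problem Formulation}\label{sec:PF}
The system and its constraints are
\begin{equation}\label{eq:sys}
x(k+1)=Ax(k)+Bu(k)+w(k),\qquad x(k)\in\XX(k),\quad u(k)\in\UU(k),
\end{equation}
where $\XX(k)\subseteq\mathbb R^n$ and $\UU(k)\subseteq\mathbb R^m$ are convex, and $w(k)$ lies in a compact convex set $\WW$ containing the origin. The state has to intercept a known trajectory $r(k)$. As in \cite{atcs}, state constraints are imposed strictly between the initial and final times. A gain $K$ is given, with $A_K=A+BK$ Schur. The tube sections are $\SSS(j)=\sum_{i=0}^{j-1}A_K^i\WW$, and $\SSS(\infty)$ is the closure of their union. The stage cost is
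\[
\ell(x,u)=\gamma_z\|x\|_z+\gamma_v\|u\|_v,
\]
with arbitrary norms and weights $\gamma_z,\gamma_v\ge0$. Set
\[
\delta=\max_{w\in\WW}\sum_{j=0}^\infty\ell(A_K^jw,KA_K^jw),\qquad\bar\lambda=1-\delta.
\]

The problem $\mathbb P_k(x(k),\ZZ_{f,k})$ of \cite{atcs} is
\begin{equation}\label{eq:P}
\begin{aligned}
\min_{N\ge1,\,z,\,v}\quad&N+\sum_{j=0}^{N}\ell(z_j-r(k+j),v_j)\qquad(v_N=0)\\
\text{s.t.}\quad&z_0=x(k),\quad z_{j+1}=Az_j+Bv_j,\quad z_N-r(k+N)\in\ZZ_{f,k},\\
&z_j\in\XX(k+j)\ominus\SSS(j),\quad1\le j<N,\\
&v_j\in\UU(k+j)\ominus K\SSS(j),\quad0\le j<N,
\end{aligned}
\end{equation}
with optimal cost $J_k^*$ and horizon $N_k^*$. ATCS starts from $\ZZ_{f,0}=\{0\}$. It takes $\ZZ_{f,k}=\{0\}$ whenever this gives a cost of at most $J_{k-1}^*-\bar\lambda$. Otherwise it takes $\ZZ_{f,k}=\ZZ_{f,k-1}\oplus A_K^{N_{k-1}^*-1}\WW$ and requires $N<N_{k-1}^*$. The maneuver is completed, at a time $N_{ct}$, once a solution of length one has been applied.

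\begin{assum}\label{as:P0}
Problem $\mathbb P_0(x(0),\{0\})$ has a solution.
\end{assum}

If Assumption~\ref{as:P0} holds and $\bar\lambda>0$, Theorems~1 and~2 of \cite{atcs} give recursive feasibility and
\begin{equation}\label{eq:old}
J_{k+1}^*\le J_k^*-\bar\lambda,\qquad N_{ct}\le J_0^*/\bar\lambda,\qquad x(N_{ct})-r(N_{ct})\in\SSS(\bar N),
\end{equation}
where $\bar N$ is the horizon at the last step in which the equality constraint was accepted.

To define the best possible accuracy, call a \emph{policy} $\pi$ of length $N$ at $(k,x)$ any sequence of bounded maps $u_j(w_0,\dots,w_{j-1})$, $0\le j<N$, with arguments in $\WW$. Its states are $x_0=x$ and $x_{j+1}=Ax_j+Bu_j+w_j$. The policy is \emph{admissible} if, for all disturbances, $u_j\in\UU(k+j)$ for $0\le j<N$ and $x_j\in\XX(k+j)$ for $1\le j<N$. Its error is
\begin{equation}\label{eq:E}
E(\pi)=\sup_{w_0,\dots,w_{N-1}\in\WW}\|x_N-r(k+N)\|.
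\end{equation}
The \emph{minimax error} $\alpha^*(N)$ is the infimum of $E$ over all admissible policies of length $N$ at $(0,x(0))$.

\section{VH-MPC with a Terminal Feedback Phase}\label{sec:algo}
Fix an integer $M\ge0$. For a policy of length $N$, put $s=\max\{N-M,0\}$ and $e_j=\sum_{i=0}^{j-1}A_K^iw_{j-1-i}\in\SSS(j)$. The policy has \emph{depth} $M$ if
\begin{equation}\label{eq:depth}
u_j=\begin{cases}v_j+Ke_j,&0\le j<s,\\
G_je_s+f_j(w_s,\dots,w_{j-1}),&s\le j<N,\end{cases}
\end{equation}
for some vectors $v_j$, matrices $G_j$ and maps $f_j$. Let $\alpha_M(N)$ be defined as $\alpha^*(N)$, but over policies of depth $M$ only.

The trajectory $y=((x_j,u_j))_{j=0}^N$ of such a policy, with $u_N=0$, splits as
\[
y=\hat y(w_s,\dots,w_{N-1})+\sum_{i=0}^{s-1}L_iw_i,
\]
where the maps $L_i$ are linear. Write $|y|_\ell=\sum_j\ell(x_j,u_j)$ and $y^r=((r(k+j),0))_{j=0}^N$. The cost of the policy is
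\begin{equation}\label{eq:V}
V(\pi)=N+\sup_{w_s,\dots,w_{N-1}\in\WW}|\hat y-y^r|_\ell+\sum_{i=0}^{s-1}\max_{w\in\WW}|L_iw|_\ell.
\end{equation}
By the triangle inequality, $N+|y-y^r|_\ell\le V(\pi)$ for all disturbances.

Given a deadline $T$, let $\Pi_k$ be the set of admissible policies at $(k,x(k))$ with depth $M$ and length $1\le N\le T-k$. The problem solved at time $k$ is
\begin{equation}\label{eq:Q}
\mathbb Q_k:\qquad V_k^*=\min\{V(\pi):\ \pi\in\Pi_k,\ E(\pi)\le\alpha_k\}.
\end{equation}
The tolerance $\alpha_0$ is a design parameter. Following the idea of \cite{atcs}, the terminal constraint is then adapted subject to a cost decrease. With $\ell_k=\ell(x(k)-r(k),u(k))$, set
\begin{equation}\label{eq:adapt}
\alpha_k=\min\{E(\pi):\ \pi\in\Pi_k,\ V(\pi)\le V_{k-1}^*-1-\ell_{k-1}\}.
\end{equation}
As for \eqref{eq:P}, feasible problems are assumed to attain their minima. This is automatic for polyhedral sets and norms (Remark~\ref{rem:comp}). Algorithm~\ref{alg} summarizes the scheme.

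\begin{algorithm}[h]
\caption{VH-MPC with a Terminal Feedback Phase}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input} $x(0)$, $T$, $M$, $\alpha_0$
\State $k\gets0$; solve $\mathbb Q_0$ and apply the first input of its solution $\pi_0$
\While{$\pi_k$ has length greater than $1$}
\State $k\gets k+1$; measure $x(k)$
\State Compute $\alpha_k$ from \eqref{eq:adapt}
\State Solve $\mathbb Q_k$ and apply the first input of its solution $\pi_k$
\EndWhile
\State \Return $N_{ct}=k+1$
\end{algorithmic}
\end{algorithm}

The first result is the counterpart of \eqref{eq:old}.

\begin{thm}\label{thm:feas}
Let $\gamma_z,\gamma_v\ge0$ and $M\ge0$ be arbitrary.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{as:P0}, $\mathbb Q_0$ is feasible for all $T\ge N_0^*$ and $\alpha_0\ge\rad\SSS(N_0^*)$, and then $V_0^*\le J_0^*+\delta N_0^*$.
\item[(ii)] Whenever $\mathbb Q_0$ is feasible, so are all later problems of Algorithm~\ref{alg}, for all disturbances. The constraints are satisfied, and
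\[
\alpha_{k+1}\le\alpha_k,\qquad V_{k+1}^*\le V_k^*-1-\ell_k.
\]
\item[(iii)] In that case $N_{ct}\le T$, $\|x(N_{ct})-r(N_{ct})\|\le\alpha_{N_{ct}-1}\le\alpha_0$, and
\[
N_{ct}+\sum_{k=0}^{N_{ct}-1}\ell_k+\ell(x(N_{ct})-r(N_{ct}),0)\le V_0^*.
\]
\end{enumerate}
\end{thm}

\begin{proof}
(i) Let $(z,v)$ solve $\mathbb P_0(x(0),\{0\})$ and take $u_j=v_j+Ke_j$ for all $j$. This policy has depth $M$, because $e_j-A_K^{j-s}e_s$ depends only on $w_s,\dots,w_{j-1}$ for $j\ge s$. Its states are $z_j+e_j$, so it is admissible with error $\rad\SSS(N_0^*)$. Each of the $N_0^*$ disturbances adds at most $\delta$ to \eqref{eq:V}.

(ii) Let $\pi_k$ have length $N\ge2$. Fix $w_0=w(k)$ and delete the first stage. The result is an admissible policy $\pi'$ at $(k+1,x(k+1))$, of length $N-1\le T-k-1$, with $E(\pi')\le\alpha_k$. It remains to check that $\pi'$ has depth $M$ and that
\begin{equation}\label{eq:shift}
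V(\pi')\le V_k^*-1-\ell_k.
\end{equation}
Note that the first stage of $\hat y-y^r$ has cost $\ell_k$ for all disturbances.

If $s=0$, the depth condition is void, and the supremum in $V(\pi')$ runs over a subset of the former disturbance sequences. This gives \eqref{eq:shift}.

If $s\ge1$, the switching index of $\pi'$ is $s-1$. One has $e_{j+1}=e'_j+A_K^jw(k)$, where $e'_j$ is formed from $w_1,\dots,w_j$. The known terms can be absorbed in the vectors $v_j$ and the maps $f_j$, so $\pi'$ has depth $M$. Its components $\hat y'$ and $L_i'$ are $\hat y+L_0w(k)$ and $L_{i+1}$ with the first stage deleted. Hence the middle term of \eqref{eq:V} grows by at most $|L_0w(k)|_\ell-\ell_k$, while the last term loses $\max_w|L_0w|_\ell$. Again \eqref{eq:shift} follows.

Thus $\pi'$ is feasible in \eqref{eq:adapt} at time $k+1$, so $\alpha_{k+1}\le\alpha_k$. A minimizer of \eqref{eq:adapt} is feasible for $\mathbb Q_{k+1}$ and has cost at most $V_k^*-1-\ell_k$.

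(iii) The length of $\pi_k$ is at most $T-k$, so it equals one for some $k\le T-1$. At that step the final error is at most $E(\pi_k)\le\alpha_k$, and $1+\ell_k+\ell(x(k+1)-r(k+1),0)\le V_k^*$. Adding the inequalities in (ii) completes the proof.
\end{proof}

In particular, Algorithm~\ref{alg} guarantees from time zero any error $\alpha_0>\alpha_M(N)$ with $N\le T$. Under Assumption~\ref{as:P0} alone, no controller can in general guarantee less than $\rad\SSS(N_0^*)$ (Proposition~\ref{prop:atcs}). A margin near the end of the maneuver changes this.

\begin{assum}\label{as:margin}
For given $N>M\ge1$ and $\mu>0$, problem $\mathbb P_0(x(0),\{0\})$ has a feasible point $(z,v)$ of length $N$ such that, for $N-M\le j<N$,
\[
\{z_j\}\oplus\SSS(j)\oplus\mu\BB\subseteq\XX(j),\qquad
\{v_j\}\oplus K(\SSS(j)\oplus\mu\BB)\subseteq\UU(j).
\]
\end{assum}

Put $\bar\alpha=\rad\SSS(\infty)+\mu$, and choose $\rho\in(0,1)$ and $\eta>0$ such that
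\begin{equation}\label{eq:rho}
\sum_{i=0}^\infty\|A_K^i\|\Big[(\rho^{-i-1}-1)\rad\WW+\rho^{-i-1}\eta\Big]\le\mu.
\end{equation}
This is possible because $A_K$ is Schur, so that the left side tends to zero as $(\rho,\eta)\to(1,0)$. The constants $\bar\alpha,\rho,\eta$ do not depend on $N$, $M$, $x(0)$ or $r$.

\begin{thm}\label{thm:main}
Under Assumption~\ref{as:margin},
\begin{equation}\label{eq:main}
\alpha^*(N)\le\alpha_M(N)\le\alpha^*(N)+\beta\bar\alpha
\end{equation}
in each of the following cases, whose hypotheses concern only $N-M\le j<N$.
\begin{enumerate}
\item[(i)] $\WW=-\WW$, the sets $\XX(j)$, $\UU(j)$ are symmetric about $z_j$, $v_j$, and $\beta=\rho^{M+1}$.
\item[(ii)] The sets $\XX(j)$ have diameter at most $D$, and
\[
\beta=\max\Big\{\rho,\,1-\frac{\eta}{D+2\bar\alpha}\Big\}^{M+1}.
\]
\item[(iii)] $\|(A-I)x+Bu\|\le\Delta$ on $\XX(j)\times\UU(j)$, with $\Delta>0$, and
\[
\beta=\prod_{i=0}^M\max\Big\{\rho,\,1-\frac{\eta}{2\bar\alpha+2\Delta i}\Big\}=O\big(M^{-\eta/(2\Delta)}\big).
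\]
\end{enumerate}
\end{thm}

\begin{proof}
The first inequality holds by definition. Let $s=N-M\ge1$, and let $\underline\alpha$ be the infimum of $E$ over the admissible policies of length $M$ at $(s,\xi)$, where $\xi\in\XX(s)$ is free. Setting the first $s$ disturbances to zero in a policy of length $N$ shows that $\underline\alpha\le\alpha^*(N)$. It therefore suffices to prove
\begin{equation}\label{eq:strong}
\alpha_M(N)\le\underline\alpha+\beta\bar\alpha.
\end{equation}
Let $\pi$ be a policy in the definition of $\underline\alpha$, with states $x^\pi_j$ and inputs $u_j^\pi$ indexed by absolute time. The tube policy started at $(s,z_s)$ shows that $\underline\alpha<\bar\alpha$, so one may assume $E(\pi)\le\bar\alpha$. Let $\xi_j$ be the states of $\pi$ under zero disturbances. The idea is to hand over, at each step, a fraction of the system to a new copy of $\pi$ started at $\xi_j$. The remaining fraction stays in the tube and absorbs the mismatch.

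\emph{Step 1: bounds $\|z_j-\xi_j\|\le D_j$ for $s\le j\le N$.} In case (i), replace $x_j^\pi(w)$ by
\[
z_j+\tfrac12\big(x_j^\pi(w)-x_j^\pi(-w)\big),
\]
and do the same with the inputs, using $v_j$. The new trajectory satisfies the dynamics with disturbance $w$. It is admissible, being the midpoint of $x_j^\pi(w)$ and $2z_j-x_j^\pi(-w)$, and likewise for the inputs. Its error is no larger, since $z_N=r(N)$. Now $\xi_j=z_j$, so $D_j=0$.

In the other cases, $\|z_N-\xi_N\|\le E(\pi)\le\bar\alpha$, and both nominal trajectories satisfy the constraints for $s\le j<N$. Hence one can take $D_j=D+2\bar\alpha$ in case (ii), and $D_j=2\bar\alpha+2\Delta(N-j)$ in case (iii).

\emph{Step 2: the policy.} For $j<s$ set $\beta_j=1$ and $b_j=0$. For $s\le j\le N$ set $\rho_j=\max\{\rho,1-\eta/D_j\}$, with $\rho_j=\rho$ if $D_j=0$, and
\[
\beta_j=\rho_j\beta_{j-1},\qquad\theta_j=\beta_{j-1}-\beta_j,\qquad b_j=(1-\rho_j)(z_j-\xi_j).
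\]
Then $\beta_N=\beta$, $\|b_j\|\le\eta$ and $\beta_j+\sum_{t=s}^j\theta_t=1$.

For $s\le t\le j$, let $x_j^t$, $u_j^t$ be the state and input of $\pi$ when $w_s,\dots,w_{t-1}$ are replaced by zero. Since $0\in\WW$, they satisfy the constraints for $j<N$, and $\|x_N^t-r(N)\|\le E(\pi)$. Moreover,
\[
x_t^t=\xi_t,\qquad x_{j+1}^t=Ax_j^t+Bu_j^t+w_j\quad(j\ge t).
\]
Define $d_0=0$, $d_{j+1}=A_Kd_j+\beta_j(w_j+b_{j+1})$, and apply
\begin{equation}\label{eq:mixu}
u_j=\sum_{t=s}^j\theta_tu_j^t+\beta_j\big(v_j+Kd_j/\beta_j\big),\qquad0\le j<N.
\end{equation}
For $j<s$ one has $d_j=e_j$. For $j\ge s$, the difference $d_j-A_K^{j-s}e_s$ depends only on $w_s,\dots,w_{j-1}$. So \eqref{eq:mixu} has depth $M$. Its states are
\begin{equation}\label{eq:mixx}
x_j=\sum_{t=s}^j\theta_tx_j^t+\beta_j\big(z_j+d_j/\beta_j\big),\qquad0\le j\le N.
\end{equation}
Indeed, this is clear for $j<s$. If it holds for some $j\ge s-1$, then
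\[
x_{j+1}=\sum_{t=s}^j\theta_tx_{j+1}^t+\beta_jz_{j+1}+A_Kd_j+\beta_jw_j,
\]
and $\beta_jz_{j+1}=\theta_{j+1}\xi_{j+1}+\beta_{j+1}z_{j+1}+\beta_jb_{j+1}$ gives \eqref{eq:mixx} for $j+1$.

\emph{Step 3: constraints and error.} Solving the recursion for $d_j$ gives
\[
\frac{d_j}{\beta_j}=\sum_{i=0}^{j-1}\frac{\beta_{j-1-i}}{\beta_j}A_K^i\,(w_{j-1-i}+b_{j-i}),\qquad
1\le\frac{\beta_{j-1-i}}{\beta_j}\le\rho^{-i-1}.
\]
By \eqref{eq:rho}, $\|d_j/\beta_j-e_j\|\le\mu$, so $d_j/\beta_j\in\SSS(j)\oplus\mu\BB$. By Assumption~\ref{as:margin}, \eqref{eq:mixu} and \eqref{eq:mixx} are convex combinations of points of $\UU(j)$ and $\XX(j)$ for $s\le j<N$. For $j<s$, the constraints follow from the tightening in \eqref{eq:P}. Finally, since $z_N=r(N)$,
\[
\|x_N-r(N)\|\le(1-\beta)E(\pi)+\beta\bar\alpha.
\]
Taking the infimum over $\pi$ proves \eqref{eq:strong}.
\end{proof}

If the target can be followed with a margin, none is needed during the approach. For a target at rest, the comparison also extends to all later final times.

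\begin{cor}\label{cor:rest}
Let $r\equiv0$, let $\XX,\UU$ be constant, and let $\SSS(\infty)\oplus\mu\BB\subseteq\XX$ and $K(\SSS(\infty)\oplus\mu\BB)\subseteq\UU$ for some $\mu>0$. Suppose that $\XX$ is bounded, or that $\WW,\XX,\UU$ are symmetric about the origin. For $0<\varepsilon<1/2$ there is $M=O(\log(1/\varepsilon))$ such that, for every $x(0)$ satisfying Assumption~\ref{as:P0},
\[
\alpha_M(N_0^*+M)<\varepsilon+\inf_{N>M}\alpha^*(N).
\]
With $T=N_0^*+M$ and $\alpha_0$ strictly between the two sides, Algorithm~\ref{alg} achieves this accuracy within $N_0^*+M$ steps.
\end{cor}

\begin{proof}
Extend the solution of $\mathbb P_0(x(0),\{0\})$ by $M$ steps at rest. Then Assumption~\ref{as:margin} holds with $N=N_0^*+M$, and case (i) or (ii) applies. By time invariance, $\underline\alpha\le\alpha^*(N')$ for every $N'>M$. Choose $M$ with $\beta\bar\alpha<\varepsilon$, and use \eqref{eq:strong} and Theorem~\ref{thm:feas}.
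\end{proof}

\begin{rem}\label{rem:comp}
Let $\WW$ be a polytope with $q\ge2$ vertices. As in \cite{scokaert}, it is enough to specify $f_j$ on sequences of vertices. Indeed, fix barycentric weights for each point of $\WW$, and interpolate $f_j$ with the products of the weights of its arguments. Each trajectory is then a convex combination of vertex trajectories. Admissibility is preserved, and neither $E$ nor $V$ increases.

For each $N$, problems \eqref{eq:Q}, \eqref{eq:adapt} and the computation of $\alpha_M(N)$ are therefore finite convex programs. For polyhedral sets and norms they are linear programs. The maps $L_i$ are affine in the matrices $G_j$ and depend on them only in the last $M+1$ stages. The worst case of each linear inequality splits into one maximum per $w_i$, $i<s$, and one over the tree. For fixed dimensions and numbers of facets and vertices, the size is thus $O(N(M+1)+q^M)$, against $q^N$ for the full tree. In cases (i) and (ii) of Theorem~\ref{thm:main}, this is linear in $N$ and polynomial in $1/\varepsilon$. The degree can be large when the margin is small or $D$ is large.
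\end{rem}

\begin{rem}\label{rem:variants}
The proof of Theorem~\ref{thm:feas} is unchanged if the maps $f_j$ are restricted to be affine, which avoids the tree. It also applies when the norm in \eqref{eq:E} is replaced by the distance to $\SSS(N_0^*)$. Taking $\alpha_0=0$ then gives $x(N_{ct})-r(N_{ct})\in\SSS(N_0^*)$. All comparisons with ATCS concern guarantees: no dominance along each disturbance sequence is claimed.
\end{rem}

\subsection{Exact Optimality and Free Final Time}
Let $\RR_0=\{0\}$ and $\RR_j=\operatorname{im}[B\ AB\ \cdots\ A^{j-1}B]$. For a reachable pair $(A,B)$, the reachability index $\nu$ is the least $j$ with $\RR_j=\mathbb R^n$. Let $\alpha^\circ$ be the minimax error in $\nu$ steps when $x(0)=0$, $r\equiv0$ and there are no constraints.

The benchmark $\alpha^*(N)$ has a fixed final time. A controller could instead wait for a favorable moment to stop. The second part of the next result limits what this can gain.

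\begin{thm}\label{thm:exact}
Let $(A,B)$ be reachable and let $\WW$ be a polytope.
\begin{enumerate}
\item[(i)] There is $\mu^\circ$, depending only on $A$, $B$, $K$, $\WW$ and the norm, with the following property. Suppose that $\mathbb P_0(x(0),\{0\})$ has a feasible point $(z,v)$ of length $N>\nu$, and that $\XX(j)$, $\UU(j)$ contain the closed Euclidean balls of radius $\mu^\circ$ about $z_j$, $v_j$ for $N-\nu\le j<N$. Then
\[
\alpha_\nu(N)=\alpha^\circ=\min_{N'\ge\nu}\alpha^*(N').
\]
\item[(ii)] Let $\WW=-\WW$ and $g(\nu)=\min\{2^\nu-1,\frac32\nu(\nu+1)\}$. For every causal controller, constrained or not, every $x(0)$ and $r$, and every $0\le\alpha<\alpha^\circ/g(\nu)$, some disturbance sequence gives
\[
\|x(k)-r(k)\|>\alpha\qquad\text{for all }k\ge\nu.
\]
\end{enumerate}
\end{thm}

\begin{proof}
(i) Take a policy of length $N'\ge\nu$ and set its first $N'-\nu$ disturbances to zero. From the remaining steps, subtract a nominal trajectory joining $x_{N'-\nu}$ to $r(N')$. The result competes in the definition of $\alpha^\circ$, so $\alpha^*(N')\ge\alpha^\circ$.

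By Remark~\ref{rem:comp}, $\alpha^\circ$ is the distance from a point to a subspace in a finite-dimensional normed space. It is therefore attained by a bounded policy $u^\circ$. By reachability, there are matrices $\Gamma_0,\dots,\Gamma_{\nu-1}$ such that the inputs $\Gamma_ie$ steer any nominal state $e$ to zero. With $s=N-\nu$, use the tube policy for $j<s$, and then
\[
u_j=v_j+\Gamma_{j-s}e_s+u^\circ_{j-s}(w_s,\dots,w_{j-1}).
\]
This policy has depth $\nu$ and error $\alpha^\circ$. Since $e_s\in\SSS(\infty)$, its deviations from $(z_j,v_j)$ have a bound $\mu^\circ$ depending only on the stated data. Hence it is admissible.

(ii) Suppose that for every disturbance sequence the error is at most $\alpha$ at some time $k\ge\nu$. It must be shown that $\alpha^\circ\le g(\nu)\alpha$. Define
\[
h_j=\max_{w\in\WW}\dist(A^jw,\RR_j),\qquad0\le j<\nu.
\]
In a maneuver of $\nu$ steps, the disturbance $w$ at time $\nu-1-j$ contributes $A^jw$ to the final state, and the $j$ later inputs can add any point of $\RR_j$. Superposition gives $\alpha^\circ\le\sum_{j<\nu}h_j$.

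Fix $j$ with $h_j>0$ and a maximizer $\bar w$. By duality there is $c$, of dual norm one and orthogonal to $\RR_j$, with $c^TA^j\bar w=h_j$. The numbers $a_i=c^TA^i\bar w$ satisfy $|a_i|\le h_i$ for $i\le j$, because $\RR_i\subseteq\RR_j$. Use disturbances $w(k)=\sigma_k\bar w$ with $|\sigma_k|\le1$. For $t\ge0$,
\begin{equation}\label{eq:Y}
Y_t:=c^T\big(x(t+j+1)-r(t+j+1)\big)=p_t+h_j\sigma_t+\sum_{i=1}^ja_{j-i}\sigma_{t+i},
\end{equation}
where $p_t=c^T(A^{j+1}x(t)+A^jBu(t)-r(t+j+1))$ is determined by $\sigma_0,\dots,\sigma_{t-1}$. The later inputs drop out since they act in $\RR_j$. By hypothesis, no sequence $\sigma$ gives $|Y_t|>\alpha$ for all $t$.

The choice $\sigma_t=\sgn p_t$ gives $|Y_t|\ge h_j-\sum_{i<j}h_i$ for all $t$. Hence $h_j\le\alpha+\sum_{i<j}h_i$. This holds for every $j$, so $h_j\le2^j\alpha$ and $\alpha^\circ\le(2^\nu-1)\alpha$.

For the other bound, suppose that $j\ge1$ and $h_j>3(j+1)\alpha$. Once $\sigma_0,\dots,\sigma_{k-1}$ are fixed, the numbers $p_t$, $t\le k$, are known. For these $t$, let $P_{t,k}$ be the probability that $|Y_t|\le\alpha$ when the remaining variables in \eqref{eq:Y} are independent and uniform on $[-1,1]$. Then $P_{k,k}\le\alpha/h_j$, and $P_{t,k}$ is the mean of $P_{t,k+1}$ over $\sigma_k$. With $\kappa=1+1/j$, put
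\[
\Phi_k=\sum_{t=\max\{0,k-j-1\}}^{k-1}\kappa^{t+j+1-k}P_{t,k},\qquad\Phi_0=0.
\]
Since $\kappa^j<3$, if $\Phi_k<1$ then the mean of $\Phi_{k+1}$ over $\sigma_k$ is at most
\[
\frac{\Phi_k}{\kappa}+\kappa^j\frac{\alpha}{h_j}<\frac j{j+1}+\frac1{j+1}=1.
\]
So the $\sigma_k$ can be chosen successively with $\Phi_k<1$ for all $k$. Now $P_{t,t+j+1}$ is either $0$ or $1$, and it has weight one in $\Phi_{t+j+1}$. It is therefore $0$, which means that $|Y_t|>\alpha$ for all $t$. This is a contradiction. Together with $h_0\le\alpha$, it shows that $h_j\le3(j+1)\alpha$ for all $j<\nu$. Summing gives $\alpha^\circ\le\frac32\nu(\nu+1)\alpha$.
\end{proof}

The radius $\mu^\circ$ scales linearly with $\WW$. Thus (i) applies to any nominal interception of length $N>\nu$ lying in the interior of the constraints, once $\WW$ is scaled down enough.

\section{Examples}\label{sec:ex}
The double integrator of \cite{atcs} is treated first. The remaining examples examine the sharpness of the bounds. All values for the new scheme are obtained analytically.

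\subsection{Double Integrator}
The data are
\[
A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad K=[-0.06\ \ {-0.5}],\quad\WW=[-0.1,0.1]\times[-0.4,0.4],
\]
with $r\equiv0$, $|x_1|\le25$, $|x_2|\le2$ and $|u|\le2$. In this example subscripts denote components. One has
\[
A_K^j=0.8^j\begin{bmatrix}3&10\\-0.6&-2\end{bmatrix}+0.7^j\begin{bmatrix}-2&-10\\0.6&3\end{bmatrix}.
\]
Summing absolute values gives, for $e\in\SSS(\infty)$,
\begin{gather*}
|e_1|\le7.5,\qquad|e_2|\le1.456,\qquad|Ke|\le0.56,\qquad|(A_Ke)_2|\le1.056,\\
|(A_K^{18}e)_1|\le0.39,\qquad|(A_K^{18}e)_2|\le0.08.
\end{gather*}

Let $x(0)$ satisfy Assumption~\ref{as:P0}. The tube policy leads to a state $e\in\SSS(\infty)$ at time $N_0^*$. Write the state $j$ steps later as $A_K^je+y(j)$, with $y(0)=0$. For $0\le j\le17$, apply $u=KA_K^je+K_dy(j)$, where $K_d=[-1\ \ {-2}]$. Since $(A+BK_d)^2=0$, one has $|y_1|\le0.6$, $|y_2|\le0.9$ and $|K_dy|\le1.4$ for $j\le18$. Hence $|x_1|\le8.1$, $|x_2|\le1.956$ and $|u|\le1.96$. At $j=18$ apply $u=K_dx$, for which $|u|\le1.95$. Both components of the next state are at most $1.37$ in modulus. At $j=19$ apply $u=-x_2$. The final state lies in
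\[
[-0.6,0.6]\times[-0.4,0.4].
\]

This policy is affine and has depth $20$. With $M=20$ and $T=N_0^*+20$, Algorithm~\ref{alg} therefore guarantees the Euclidean error $\alpha_0=\sqrt{0.52}<0.73$, for all such initial states, all disturbances and all weights. By Remark~\ref{rem:variants}, no tree is needed.

No controller with a fixed final time $N\ge2$ does better. One of the disturbances $w(N-2)=\pm(0.1,0.4)$ forces $|x_1+x_2|\ge0.5$ at time $N-1$, and a suitable $w(N-1)$ then gives $|x_1(N)|\ge0.6$ and $|x_2(N)|\ge0.4$. For comparison, \cite{atcs} reports final state norms of $1.45$ for ATCS and $7.53$ for the scheme of \cite{richards} in a run with constant disturbance. The guarantee above allows up to $20$ steps beyond $N_0^*$.

\subsection{Sharpness of the Bounds}
The first result concerns the guarantees \eqref{eq:old}.

\begin{prop}\label{prop:atcs}
Let $N_0\ge3$ be an integer. For each statement below there are scalar instances satisfying Assumption~\ref{as:P0}, with $J_0^*=N_0^*=N_0$, for which it holds.
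\begin{enumerate}
\item[(i)] For a prescribed $\bar\lambda\in(0,1)$, ATCS can take at least $1+(J_0^*-2)/\bar\lambda$ steps.
\item[(ii)] The error of ATCS can be arbitrarily close to $N_0$, while $\alpha_1(N_0)=1$.
\item[(iii)] No admissible controller, whatever its stopping rule, guarantees an error below $\rad\SSS(N_0)$, or that error at a time other than $N_0$.
\end{enumerate}
\end{prop}

\begin{proof}
Take $A=a\in(0,1)$, $B=1$, $x(0)=0$ and $\gamma_z=0$, with no constraints in (i) and (ii). For a given horizon $N$, the unique cheapest way to meet the terminal equality is to use only the last input. The cost is
\begin{equation}\label{eq:cN}
N+\gamma_v|a^Nx(k)-r(k+N)|.
\end{equation}

(i) Let $K=-a$, $\gamma_v=1/a$, $r(k)=k-N_0$ and $\WW=[-\delta,\delta]$, where $\delta=1-\bar\lambda$. By \eqref{eq:cN}, $J_0^*=N_0^*=N_0$. Since $A_K=0$, shifting the previous solution and adding $Kw$ to its first input meets the terminal equality and passes the cost test. So ATCS always minimizes \eqref{eq:cN}, and applies $u=0$ as long as $N_k^*\ge2$.

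For $w\equiv\delta$ this gives $x(k)=\delta\sum_{i<k}a^i$. If $a^2x(k)\ge r(k+2)$, horizon $1$ costs at least $1/a-1>0$ more than horizon $2$, so $N_k^*\ge2$. For $k<(N_0-2)/\bar\lambda$ one has $\delta k>r(k+2)$. The condition thus holds for all these $k$ when $a$ is close to one.

(ii) Let $K=0$, $\WW=[-1,1]$ and $\gamma_v>0$, so that $\bar\lambda=1$. Let $r(k)=R(k-N_0)$ with $R>N_0/\gamma_v+2/(1-a)$, and take $w\equiv1$. By induction, ATCS applies $u(k)=0$ and $J_k^*=N_k^*=N_0-k$. This is clear for $k=0$. For $k\ge1$, any horizon other than $N_0-k$ costs more than $N_0$, with either terminal set. With horizon $N_0-k$, the cost \eqref{eq:cN} exceeds $N_0-k$ because $x(k)>0$, so the test fails. The enlarged set $\ZZ_{f,k}=\sum_{i<k}a^{N_0-i-1}\WW$ contains $a^{N_0-k}x(k)$, so the zero input is optimal.

The final error is $\sum_{i<N_0}a^i$, which tends to $N_0$ as $a\to1$. The depth-one policy whose only nonzero input is $u_{N_0-1}=-ae_{N_0-1}$ has error $1$, and the last disturbance prevents any smaller value.

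(iii) Add $\UU(k)=\{0\}$ to the instance in (ii). Then $x(N_0)$ ranges over all of $\SSS(N_0)$. At every other time the error exceeds $R-1/(1-a)>\rad\SSS(N_0)$.
\end{proof}

\paragraph{The logarithmic depth and delay are necessary.}
Let $A=a\in(0,1)$, $B=1$, $K=0$, $\WW=[-1,1]$, $\UU=[-a,a]$, $\XX=\mathbb R$, $r\equiv0$ and $\gamma_z=\gamma_v=0$. For $x(0)=\sum_{i=0}^{N_0-1}a^{-i}$ with $N_0\ge2$, one has $N_0^*=N_0$. The margin $\mu$ is arbitrary, so Theorem~\ref{thm:main}(i) applies with every $\rho\in(a,1)$. The feedback $u=-ax$ from the origin shows that $\underline\alpha=1$, and \eqref{eq:strong} gives $\inf_{N>M}\alpha^*(N)=1$.

For $w\equiv1$, every admissible input gives $x(k+1)-1\ge a(x(k)-1)$. Hence
\[
x(k)\ge1+a^{M+1}\qquad\text{for all }k\le N_0+M,
\]
whatever the controller. A longer policy of depth $M$ is open loop for $s\ge2$ steps, so $|x_s|\ge1+a$ for some disturbances. By the same inequality and symmetry, its error is also at least $1+a^{M+1}$. Thus both the depth and the delay in Corollary~\ref{cor:rest} have optimal order, and $\rho$ can be arbitrarily close to the true rate.

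\paragraph{The margin cannot be dropped.}
Let $A=B=1$, $K=-1/2$, $\UU=\WW=[-1,1]$, $\XX=\mathbb R$, $r\equiv0$ and $x(0)=0$. The inclusions of Assumption~\ref{as:margin} hold with $\mu=0$, and $u=-x$ gives $\alpha^*(N)=1$. Against $w=\sgn x$, no admissible input reduces $|x|$. Therefore $\alpha_M(N)\ge\rad\SSS(N-M)$, which tends to $2$ as $N\to\infty$ for every $M$.

\paragraph{Stopping rules can help.}
In these two examples subscripts denote components, $|\sigma|\le1$ is the disturbance, and $0<\varepsilon<1$.

For $\nu=2$, consider $x_1^+=x_2+\sigma$, $x_2^+=u+2\sigma$, with norm $\max\{|x_1|,|x_2|/4\}$. From the origin, $x_1(2)=u(0)+2\sigma(0)+\sigma(1)$, so $\alpha^\circ\ge3$. Start from the origin with $u(0)=0$, and then use $u=-(2+\varepsilon-|x_2|)\sgn x_2$. If $x_2\ge0$ and $|x_1^+|>1+\varepsilon$, then $\sigma>1+\varepsilon-x_2$, and hence $|x_2^+|\le|x_2|-\varepsilon$. The case $x_2<0$ is symmetric. So $|x_1(k)|\le1+\varepsilon$ at a first time $k\ge2$, and then $|x_2(k)|\le4+\varepsilon$. The error is at most $1+\varepsilon$, which shows that $g(2)=3$ is best possible.

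For any $\nu\ge2$, consider $x_1^+=x_1+x_2+\sigma$, $x_i^+=x_{i+1}$ for $1<i<\nu$, and $x_\nu^+=u$, with the maximum norm. From the origin, $x_1(\nu)=u(0)+\sum_{k<\nu}\sigma(k)$, so $\alpha^\circ\ge\nu$. Now start with $x_1=-3\nu$, and let the other components and all inputs equal $1+\varepsilon$. Then $x_1$ grows by between $\varepsilon$ and $2+\varepsilon$ per step, so the error is $1+\varepsilon$ at some time $k\ge\nu$. Hence no factor smaller than $\nu$ can replace $g(\nu)$.

\section{Conclusions}\label{sec:concl}
A variable-horizon scheme has been obtained that is recursively feasible and meets the initial horizon for arbitrary cost weights, under the feasibility assumption of \cite{atcs}. With a constraint margin, and with bounded state constraints or symmetric data, a terminal phase of logarithmic length brings its guaranteed error arbitrarily close to the fixed-time minimax value. Optimality against controllers that choose their final time online has been established only up to a factor, and only under the hypotheses of Theorem~\ref{thm:exact}. The best such factor is $1$ for $\nu=1$ and $3$ for $\nu=2$. In general it lies between $\nu$ and $\frac32\nu(\nu+1)$, and its exact order remains open.

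\end{document}
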